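# Recognizing the nerve of a threshold-linear network

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fixed points of a combinatorial threshold-linear network are constrained by the nerve of a rigid directional cover of its graph. To use these constraints, one must first find a cover. We ask which nerves can be recognized efficiently, and we answer this for every fixed oriented graph $\mathcal N$. Deciding whether a graph has a rigid directional cover with nerve $\mathcal N$ takes polynomial time if each component of $\mathcal N$ is a directed path with pendant sources. For every other $\mathcal N$ the problem is NP-complete. Every graph has a canonical longest cover whose nerve is a path, and we compute it in polynomial time. In contrast, it is NP-complete to decide whether a graph has any nontrivial cover. Finally, we show that cycle nerves of length at least four can be found in polynomial time when the clique complex of the graph has bounded first Betti number.

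## 1 Introduction

A combinatorial threshold-linear network (CTLN) is a model of recurrent neural activity built from a simple directed graph $G$ [9]. Its firing rates obey

$$\frac{dx_i}{dt}=-x_i+\Big[\sum_j W_{ij}x_j+\theta\Big]_+ .$$

Here $W_{ii}=0$, and for $i\neq j$ the weight $W_{ij}$ is $-1+\varepsilon$ if $j\to i$ and $-1-\delta$ otherwise. The parameters satisfy $\theta,\delta>0$ and $0<\varepsilon<\delta/(\delta+1)$. The set of supports of fixed points is denoted $\operatorname{FP}(G)$.

Egas Santander, Ebli, Patania, Sanderson, Burtscher, Morrison and Curto [3] study $\operatorname{FP}(G)$ by means of *directional covers*. Such a cover divides the neurons into parts, in such a way that any two adjacent parts induce a directional graph. This means that graphical domination confines the fixed points of the pair to one of the two parts. The *nerve* has a vertex for each part and an arrow for each adjacent pair. If the nerve is acyclic, all fixed points of $G$ lie over its sinks. If it is a cycle, every fixed point support meets every part [3, 10].

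The main example of [3] is a chain of ten cliques with many backward edges. Its nerve is a path, and in simulations its activity passes through the cliques in order. That network was built from its nerve. Suppose instead that we receive only a wiring diagram, and we suspect that it hides a chain, a ring, or a branch point. This leads to our question: *for which graphs $\mathcal N$ can we efficiently tell whether a network has nerve $\mathcal N$?*

Our main result is a complete classification (Theorem 4.2). The problem is solvable in polynomial time when $\mathcal N$ is a *caterpillar forest*, meaning that each component is a directed path with pendant sources. It is NP-complete for every other oriented graph $\mathcal N$. Thus chains are easy to recognize, and so is the merging pattern $1\to 3\leftarrow 2$. The splitting pattern $2\leftarrow 1\to 3$ is hard, as are all cycles and the tree $1\to2\to5\leftarrow4\leftarrow3$. For chains we prove more: every graph has a canonical longest one (Theorem 4.1).

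Two further theorems complete the picture. In [3] it is left open which graphs have a nontrivial cover. We prove that deciding this is NP-complete (Theorem 5.1). We also locate the difficulty for cycle nerves of length at least four. Such a cover determines a class in the first cohomology of the clique complex of $G$, and once the class is known, a cover can be found in polynomial time. This gives an efficient algorithm when the first Betti number is bounded (Theorem 5.2).

Graphical domination comes from [2], and directional graphs, chains and cycles from [10]. Curto [1] showed that repeatedly deleting dominated vertices preserves the fixed points and leads to a unique reduced graph. Section 3 relates this procedure to directionality. The closest complexity classifications we know are those for acyclic homomorphisms, by Feder, Hell and Mohar [4], and for role assignments, by Fiala and Paulusma [5]. We borrow ideas from both, as indicated in Section 4.3. Our boundary is different: acyclic homomorphisms to any acyclic target are easy to find, whereas an acyclic nerve can be hard to recognize.

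Section 2 fixes terminology. Section 3 describes directional graphs and covers in terms of vertex deletion. The classification is stated and proved in Section 4, and the two further theorems in Section 5.

## 2 Preliminaries

### 2.1 Graph theory terminology

Graphs are finite, nonempty, directed and simple, unless we call them undirected. A graph is *oriented* if it has no bidirectional edges. A bidirectional edge counts as a directed cycle of length two. The words *adjacent*, *neighbor* and *component* refer to the underlying undirected graph. A source is *proper* if it has an outgoing edge.

We write $G|_\sigma$ for an induced subgraph, $G-\sigma$ for $G|_{V_G\setminus\sigma}$, and $C_n$ for the directed cycle on $\mathbb Z_n$. We also put
$$\operatorname{In}[v]=\{v\}\cup\{u\mid u\to v\}.$$
A *common out-neighbor* of a nonempty set $B$ is a vertex that receives an edge from every member of $B$. It necessarily lies outside $B$. An edge is *plain* if its two ends have no common out-neighbor.

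**Definition 2.1.** An *in-forest* is an acyclic graph with all out-degrees at most one. A *caterpillar forest* is an in-forest in which each vertex has at most one in-neighbor that is not a source.

### 2.2 Background on directional covers

For $j\in\sigma$, a vertex $k$ *graphically dominates* $j$ with respect to $\sigma$ if $k$ is a common out-neighbor of $\operatorname{In}[j]\cap\sigma$. This restates the three conditions used in [2, 3].

**Definition 2.2 (directional graph).** Let $\omega,\tau$ partition $V_G$ into nonempty sets. Then $G$ is *directional* with direction $\omega\to\tau$ if

$(*)$ for each $\sigma\subseteq V_G$ meeting $\omega$, there is $j\in\sigma\cap\omega$ such that $\operatorname{In}[j]\cap\sigma$ has a common out-neighbor in $G$.

**Definition 2.3 (directional cover [3]).** Given a partition $\{\nu_i\}$ of $V_G$, let $\mathcal N$ have an edge $i\to j$ whenever $G|_{\nu_i\cup\nu_j}$ is directional with direction $\nu_i\to\nu_j$. A vertex of $\mathcal N$ is *splitting* if its out-degree is at least two. The partition is a *rigid directional cover* with *nerve* $\mathcal N$ if:

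1. any two parts joined by an edge of $G$ are adjacent in $\mathcal N$;
2. whenever $i\to j$ and $i$ is splitting, $G$ has no edge from $\nu_j$ to $\nu_i$.

From now on, "cover" means rigid directional cover. Nerves are always oriented graphs [3].

### 2.3 Two hard problems

Our reductions start from two known results. A *homomorphism* of undirected graphs is a vertex map that takes edges to edges.

**Theorem 2.4 (Hell and Nešetřil [7]).** Fix a loopless non-bipartite undirected graph $H$. It is NP-complete to decide whether an undirected graph has a homomorphism to $H$.

**Theorem 2.5 (set splitting [6, 8]).** Given a nonempty family $\mathcal E$ of nonempty subsets of a finite set $X$, it is NP-complete to decide whether $X$ has two disjoint subsets that both meet every member of $\mathcal E$.

We call such a pair a *splitting* of $\mathcal E$. It can always be enlarged to a partition of $X$.

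## 3 Directional graphs and removable sets

Condition $(*)$ involves exponentially many subsets. We first replace it by a deletion procedure.

**Definition 3.1.** A vertex $v$ is *dominated in $G$* if $\operatorname{In}[v]$ has a common out-neighbor in $G$, called a *dominator* of $v$. A set $\omega$ is *removable in $G$* if it can be ordered as $v_1,\dots,v_r$ so that each $v_t$ is dominated in $G-\{v_1,\dots,v_{t-1}\}$.

The empty set is removable. A nonempty removable set has an edge leaving it, from its last vertex to that vertex's dominator. In particular, $V_G$ is never removable. Note also that a vertex with a plain incoming edge is not dominated.

**Lemma 3.2 (replacement).** Let $\omega$ be removable in $G$. If a nonempty set $B\subseteq V_G\setminus\omega$ has a common out-neighbor in $G$, then it has one in $G-\omega$.

*Proof.* When a common out-neighbor $v$ of $B$ is deleted, we have $B\subseteq\operatorname{In}[v]$. So the dominator of $v$ is another common out-neighbor of $B$, and it is still present. ∎

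**Lemma 3.3.** A set $\omega$ is removable if and only if it satisfies $(*)$. Thus $G$ is directional with direction $\omega\to V_G\setminus\omega$ exactly when $\omega$ is nonempty and removable.

*Proof.* If $\omega$ is removable, take $j$ in $(*)$ to be the first deleted vertex of $\sigma$. Conversely, assume $(*)$, and suppose that we have deleted a removable proper subset of $\omega$. Apply $(*)$ to the set $\sigma$ of all remaining vertices. By Lemma 3.2, the resulting $j\in\omega$ is dominated in $G|_\sigma$, so the deletion can continue. ∎

**Lemma 3.4.** Removable sets have the following properties.

(a) Let $\omega'\subseteq\omega$, with $\omega'$ removable in $G$. Then $\omega$ is removable in $G$ if and only if $\omega\setminus\omega'$ is removable in $G-\omega'$.

(b) Unions of removable sets are removable. Hence each $S\subseteq V_G$ has a largest removable subset $\operatorname{rem}(S)$. It is found by deleting dominated vertices of $S$, in any order, for as long as possible.

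(c) If $\omega$ is removable, so is any union $\omega'$ of components of $G|_\omega$.

*Proof.* In (a), concatenating the two orders gives "if". For "only if", apply $(*)$ to subsets of $V_G\setminus\omega'$ and use Lemma 3.2.

For (b), condition $(*)$ is preserved by unions. By (a), the deletion cannot stop at a proper subset of $\operatorname{rem}(S)$.

For (c), let $\sigma$ meet $\omega'$, and apply $(*)$ for $\omega$ to $\sigma'=\sigma\setminus(\omega\setminus\omega')$. The resulting $j$ lies in $\omega'$, and $\operatorname{In}[j]\cap\sigma=\operatorname{In}[j]\cap\sigma'$. ∎

**Remark 3.5.** Every directional graph therefore has a unique smallest $\tau$, namely $V_G\setminus\operatorname{rem}(V_G)$. This answers a question in [3, Section 3]. The subgraph induced on this set is the reduced graph whose uniqueness was proved in [1].

We can now describe covers with a prescribed nerve.

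**Definition 3.6.** Let $\mathcal N$ be an oriented graph. An *$\mathcal N$-cover* of $G$ is a surjection $\pi:V_G\to V_{\mathcal N}$, with parts $\nu_i=\pi^{-1}(i)$, such that:

- **(C1)** the ends of each edge of $G$ have equal or adjacent images;
- **(C2)** if $i\to j$, then $\nu_i$ is removable in $G|_{\nu_i\cup\nu_j}$;
- **(C3)** if $i\to j$ and $i$ is splitting, then $G$ has no edge from $\nu_j$ to $\nu_i$.

These are exactly the covers with nerve $\mathcal N$. Indeed, the nerve can have no additional edge. Two parts with no edge between them are not a directional pair, and by Lemma 3.4(b) a pair cannot be directional both ways.

An edge of $G$ from $\nu_i$ to $\nu_j$ is *internal* if $i=j$, *forward* if $i\to j$, and *backward* if $j\to i$. We call a part a sink part or a splitting part according to its vertex in $\mathcal N$.

**Lemma 3.7 (local rules).** Let $\pi$ be an $\mathcal N$-cover of $G$, and let $i\to j$.

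(a) Each vertex of $\nu_i$ starts a directed path that ends in $\nu_j$ and otherwise lies in $\nu_i$.

(b) The ends of any edge from $\nu_j$ to $\nu_i$ have a common out-neighbor in $\nu_i\cup\nu_j$. In particular, plain edges are never backward.

(c) Every directed cycle in $G|_{\nu_i}$ has an edge whose ends have a common out-neighbor in $\nu_i\cup\nu_j$.

(d) If $i$ is a source, then $\nu_i$ contains a vertex that is dominated in $G$.

*Proof.* Delete $\nu_i$ from $G|_{\nu_i\cup\nu_j}$ as in (C2). For (a), pass repeatedly from a vertex to its dominator. For (b), take the dominator of the head of the edge. For (c), take the dominator of the first deleted vertex of the cycle. For (d), conditions (C1) and (C3) show that the first deleted vertex of $\nu_i$ has all its in-neighbors in $\nu_i\cup\nu_j$. ∎

The next lemma is a form of the fact, shown in [3], that DAG decompositions are directional.

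**Lemma 3.8.** Suppose that $G|_{\nu_i}$ is acyclic, that there is no edge from $\nu_j$ to $\nu_i$, and that each vertex of $\nu_i$ has an out-neighbor in $\nu_i\cup\nu_j$. Then $\nu_i$ is removable in $G|_{\nu_i\cup\nu_j}$.

*Proof.* Delete $\nu_i$ in topological order. Each vertex is a proper source when its turn comes. ∎

When $\mathcal N$ is an in-forest, let $A_i$ be the union of the parts $\nu_h$ over all $h$ from which $i$ can be reached, including $h=i$.

**Lemma 3.9.** Let $\mathcal N$ be an in-forest, and let $\pi:V_G\to V_{\mathcal N}$ satisfy (C1). Then (C2) holds if and only if $A_i$ is removable in $G$ for every non-sink $i$.

*Proof.* Let $i\to j$, and suppose that $A_h$ is removable for every $h\to i$. Their union $A_i\setminus\nu_i$ is then removable. By Lemma 3.4(a), $A_i$ is removable if and only if $\nu_i$ is removable in $G-(A_i\setminus\nu_i)$. In that graph all neighbors of $\nu_i$ lie in $\nu_i\cup\nu_j$, so this is (C2) for $i\to j$. Both implications now follow by induction from the sources. ∎

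## 4 Recognition theorems

### 4.1 Easy and hard nerves

A *height function* on $G$ is a map $d:V_G\to\mathbb Z_{\ge0}$ such that adjacent vertices have values differing by at most one, and $\{d\ge t\}$ is removable for every $t\ge1$. Its values form an interval starting at $0$, because a nonempty removable set has an edge leaving it.

By Lemma 3.9, the height functions with maximum $r$ are exactly the covers with nerve $r\to\cdots\to1\to0$. One of them lies above all the others.

**Theorem 4.1 (canonical chain).** Every graph $G$ has a pointwise largest height function $d_G$, computable in polynomial time. The directed path with $r$ edges is a nerve of $G$ if and only if $r\le\max d_G$.

For a fixed oriented graph $\mathcal N$, let $\mathrm{Nerve}(\mathcal N)$ be the problem of deciding whether an input graph has an $\mathcal N$-cover. It lies in NP by Lemma 3.4(b).

**Theorem 4.2 (dichotomy).** Let $\mathcal N$ be an oriented graph.

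1. If $\mathcal N$ is a caterpillar forest with $\ell$ proper sources, then in time $|V_G|^{\ell+O(1)}$ one can find an $\mathcal N$-cover of $G$ or determine that none exists.
2. Otherwise, $\mathrm{Nerve}(\mathcal N)$ is NP-complete.

Unless $\mathrm P=\mathrm{NP}$, no algorithm for part 1 is polynomial in $G$ and $\mathcal N$ together. To see this, orient an undirected graph $\Gamma$ and add a vertex that receives an edge from every other vertex. The result has the inward star with $\ell$ leaves as a nerve exactly when $\Gamma$ has an independent set of size $\ell$.

### 4.2 Proofs for chains and caterpillars

Both algorithms rest on the following construction.

**Lemma 4.3.** For every $\beta:V_G\to\mathbb Z_{\ge0}\cup\{\infty\}$, there is a largest height function $d_\beta\le\beta$. It is computable in polynomial time.

*Proof.* Put $L_0=V_G$, and for $t\ge1$ put
$$L_t=\operatorname{rem}\{v\mid \beta(v)\ge t,\text{ and } v \text{ and all its neighbors lie in }L_{t-1}\}.$$
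These sets decrease strictly until they are empty, since $L_1\ne V_G$ and a nonempty removable set has an edge leaving it. Let $d_\beta(v)=\max\{t\mid v\in L_t\}$. By construction, this is a height function bounded by $\beta$. If $d\le\beta$ is any height function, induction on $t$ gives $\{d\ge t\}\subseteq L_t$. ∎

*Proof of Theorem 4.1.* Take $\beta=\infty$ and $d_G=d_\beta$. No height function has a larger maximum. For $r\le\max d_G$, the function $\min(d_G,r)$ is a height function with maximum $r$. ∎

**Example 4.4.** Consider the chain of cliques $\nu_1\to\cdots\to\nu_{10}$ from [3]. The last clique has no dominated vertex, so $L_1=V_G\setminus\nu_{10}$. Each vertex of $\nu_i$, for $i<10$, has a neighbor in $\nu_{i+1}$. Hence $L_t=\nu_1\cup\dots\cup\nu_{10-t}$, and the algorithm recovers all ten cliques from the unlabeled graph.

*Proof of Theorem 4.2, part 1.* Call the proper sources of $\mathcal N$ its *leaves*, and let $\operatorname{depth}(i)$ be the distance from $i$ to its sink. In each component $T$ of $\mathcal N$, the non-leaves form a directed path $s_{r_T}\to\cdots\to s_0$.

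We may restrict attention to covers in which every leaf part is a single vertex. Indeed, for a leaf $i$ with $i\to j$, keep the first deleted vertex of $\nu_i$ and move the others into $\nu_j$. Condition (C1) is preserved. Among the sets in Lemma 3.9, only $A_i$ changes, and it remains removable.

Try every choice of distinct vertices $v_i\in V_G$, one for each leaf $i$. Call a component of $G$ *free* if it contains no chosen vertex. Discard the choice unless the following necessary conditions hold:

- the chosen vertices are pairwise nonadjacent;
- no component of $G$ contains chosen vertices for two different components of $\mathcal N$;
- there are at least as many free components as isolated vertices of $\mathcal N$.

Each non-free component of $G$ now belongs to a component of $\mathcal N$. Assign the free components to components of $\mathcal N$ in any way that gives each isolated vertex at least one.

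Put $\beta=0$ on the free components, and $\beta(v_i)=\operatorname{depth}(i)$. For any other vertex $v$, belonging to $T$, let $\beta(v)$ be the minimum of $r_T$ and the numbers $\operatorname{depth}(i)-1$ for the $v_i$ adjacent to $v$. Accept if $d_\beta(v_i)=\operatorname{depth}(i)$ for every leaf $i$.

Suppose that a cover $\pi$ has the leaf parts $\{v_i\}$. By Lemmas 3.9 and 3.4(b), $\operatorname{depth}\circ\,\pi$ is a height function. By Lemma 3.4(c), it remains one when reset to zero on the free components. It is then bounded by $\beta$, so the algorithm accepts.

Conversely, suppose that the algorithm accepts. Put $\pi(v_i)=i$, and send every other vertex $v$ to $s_{d_\beta(v)}$ in its assigned component. The neighbors of $v_i$ have height exactly $\operatorname{depth}(i)-1$, so (C1) holds. For a non-sink $i$ of depth $t$, it follows that $A_i$ is a union of components of $G|_{\{d_\beta\ge t\}}$. Thus $A_i$ is removable, and (C2) holds. Condition (C3) is vacuous.

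Finally, the image of $\pi$ contains every source of $\mathcal N$. By (C2) it is closed under taking out-neighbors, so $\pi$ is surjective. ∎

### 4.3 Proofs of hardness

Throughout this subsection, $n=|V_{\mathcal N}|$. If $\mathcal N$ is not a caterpillar forest, then one of three cases occurs:

- it has a directed cycle;
- it is acyclic and has a splitting vertex;
- it is an in-forest in which some vertex has two in-neighbors that are not sources.

Propositions 4.6, 4.7 and 4.8 treat these cases, and together they prove part 2 of Theorem 4.2. Each reduction attaches gadgets to a copy of $\mathcal N$. The main difficulty is that a cover need not map this copy to $\mathcal N$ in the intended way. We handle this by counting parts in the first case, outgoing edges in the second, and dominated vertices in the third.

**Nerves with a directed cycle.** We begin with an indicator construction of the kind used in [4, 7]. Let $g\ge3$ be the length of a shortest directed cycle of $\mathcal N$. Write $x\rightsquigarrow y$ if some edge $x\to x'$ lies on a directed $g$-cycle and there is a directed path of length at most $g-2$ from $x'$ to $y$.

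Let $H$ be the undirected graph on $V_{\mathcal N}$ that joins $x$ and $y$ when $x\rightsquigarrow y$ and $y\rightsquigarrow x$. It has no loops, by the minimality of $g$. Each directed $g$-cycle spans a complete subgraph of $H$.

Let $\Gamma$ be a connected undirected graph with at least one edge. Build a directed graph $D(\Gamma)$ by starting with the vertices of $\Gamma$ and no edges. For each ordered pair $(u,v)$ of adjacent vertices of $\Gamma$, add:

- a directed $g$-cycle through $u$, whose other vertices are new;
- a directed path of length $g-2$, with new inner vertices, from the successor of $u$ on this cycle to $v$.

The graph $D(\Gamma)$ is oriented and strongly connected. Its only triangles are the added cycles when $g=3$, so all its edges are plain.

**Lemma 4.5.**

(a) A homomorphism $\Gamma\to H$ extends to a map $V_{D(\Gamma)}\to V_{\mathcal N}$ under which every edge is internal or forward and no part contains a directed cycle.

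(b) Suppose that $G$ contains $D(\Gamma)$, and that the edges of $D(\Gamma)$ are plain in $G$. If an $\mathcal N$-cover $\pi$ of $G$ puts no vertex of $D(\Gamma)$ in a sink part, then it restricts to a homomorphism $\Gamma\to H$.

*Proof.* For (a), map each added cycle and path along a cycle and path witnessing $\rightsquigarrow$. If the witnessing path is too short, repeat its last vertex. Every directed cycle of $D(\Gamma)$ passes through a vertex of $\Gamma$ and leaves it by an edge of an added cycle. That edge is forward.

For (b), Lemma 3.7(b) shows that every edge of $D(\Gamma)$ is internal or forward. By Lemma 3.7(c), no added cycle lies in one part. Its image is therefore a closed directed walk of positive length at most $g$, which must be a $g$-cycle. Hence $\pi(u)\rightsquigarrow\pi(v)$ for each ordered pair of adjacent vertices. ∎

**Proposition 4.6.** If $\mathcal N$ has a directed cycle, then $\mathrm{Nerve}(\mathcal N)$ is NP-hard, even for oriented inputs.

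*Proof.* Preorder the components of $H$ by the existence of homomorphisms. Choose a maximal component $H_0$ above one that contains a triangle. Then $H_0$ contains a triangle, and any component receiving a homomorphism from $H_0$ maps back to $H_0$. Note that $H_0$ lies within one strongly connected component of $\mathcal N$.

We reduce from the problem of Theorem 2.4 for $H_0$. Given an instance $\Gamma_0$, add a disjoint copy of $H_0$. Join each vertex of $\Gamma_0$ to a fixed vertex $u_0$ of this copy by a new path of length $2n$, and call the result $\Gamma$.

Since $H_0$ is connected and non-bipartite, any two of its vertices are joined by a walk of length $2n$. Thus $\Gamma_0$ maps to $H_0$ if and only if $\Gamma$ does. Since $\Gamma$ is connected and contains $H_0$, this holds if and only if $\Gamma$ maps to $H$.

*Construction.* We need a gadget that can start in any part and supply the outgoing edges required there. As in [5], we use a power of the target. Take the pairs $(f,t)$ with $f:V_{\mathcal N}\to V_{\mathcal N}$ and $t\in\mathbb Z_3$. Put an edge $(f,t)\to(f',t+1)$ if, for every $i$, either $f(i)\to f'(i)$, or $f(i)=f'(i)$ is a sink. Let $U$ be the subgraph reachable from the *root* $(\mathrm{id},0)$. Its size depends only on $\mathcal N$.

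To form $G$, take disjoint copies of $D(\Gamma)$ and $\mathcal N$. Fix distinct vertices $p,q$ of $H_0$, viewed in the copy of $\mathcal N$. Add new directed paths of length $n$ from $u_0$ to $p$ and to $q$. Let $Y$ consist of the vertices of $D(\Gamma)$ and the inner vertices of these two paths. For each $y\in Y$, add a copy $U_y$ of $U$ and an edge from $y$ to its root.

The coordinate $t$ ensures that $U$ is oriented and that all its triangles are directed cycles. Consequently $G$ is oriented, and every edge outside the copy of $\mathcal N$ is plain.

*From a homomorphism to a cover.* Extend a homomorphism $\Gamma\to H_0$ to a map $\pi$ on $D(\Gamma)$ by Lemma 4.5(a). Let $\pi$ be the identity on the copy of $\mathcal N$. Map the two paths from $u_0$ along directed paths of $\mathcal N$, repeating the last vertex as needed. On $U_y$, put $\pi(f,t)=f(\pi(y))$.

This map is surjective, and every edge is internal or forward. So (C1) and (C3) hold. Now let $i\to j$. Every directed cycle of $G$ lies in $D(\Gamma)$, in some $U_y$, or in the copy of $\mathcal N$. The last two kinds of subgraph have no edge inside $\nu_i$, so $G|_{\nu_i}$ is acyclic.

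A vertex of $Y\cap\nu_i$ has its root as an out-neighbor in $\nu_i$. Every other vertex of $\nu_i$ has an out-neighbor in $\nu_j$. Lemma 3.8 gives (C2).

*From a cover to a homomorphism.* Suppose that an $\mathcal N$-cover puts a vertex of $D(\Gamma)$ in a sink part. A plain edge cannot leave a sink part. This part therefore contains $Y$, every $U_y$, and both $p$ and $q$. Only $n-2$ vertices remain, so there are at most $n-1$ parts, a contradiction. Lemma 4.5(b) now gives a homomorphism $\Gamma\to H$. ∎

**Proposition 4.7.** If $\mathcal N$ is acyclic and has a splitting vertex, then $\mathrm{Nerve}(\mathcal N)$ is NP-hard.

*Proof.* Choose a splitting vertex $s$ from which no other splitting vertex is reachable. Let its out-neighbors be $a,b,t_1,\dots,t_{\Delta-2}$.

*Construction.* Given an instance $(X,\mathcal E)$ of set splitting, start with a copy of $\mathcal N$ and delete the edges $s\to a$ and $s\to b$.

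- For each $x\in X$, add a directed path on $n$ new vertices, whose first vertex is called $x$. Add the edge $s\to x$.
- For each $e\in\mathcal E$, add a vertex $c_e$ and a bidirectional edge $c_e\leftrightarrow s$. Add edges from $c_e$ to every $x\in e$ and to $t_1,\dots,t_{\Delta-2}$.

Call this graph $G$, and put $Z=\{s\}\cup\{c_e\mid e\in\mathcal E\}$.

*From a splitting to a cover.* Let $X=X_a\sqcup X_b$ be a splitting. Map the copy of $\mathcal N$ identically, and map $Z$ to $s$. For $x\in X_i$, map the path starting at $x$ along the unique directed path from $i$ to a sink, repeating that sink as needed.

All edges are internal or forward. Lemma 3.8 gives (C2) for every edge of $\mathcal N$ that does not start at $s$. For $s\to j$, each $c_e$ shares an out-neighbor in $\nu_j$ with its only in-neighbor $s$. We can thus delete all the $c_e$ from $G|_{Z\cup\nu_j}$, and then delete $s$.

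*From a cover to a splitting.* Fix any $\mathcal N$-cover of $G$. Call a vertex of $G$ a *fork* if its out-degree is at least two. Call it a *dead end* if it cannot reach a fork, even by a path of length zero.

The forks outside $Z$ are the splitting vertices of the copy other than $s$, and they have their original out-degrees. The common out-neighbors of $s$ and $c_e$ are the vertices of $e\cup\{t_1,\dots,t_{\Delta-2}\}$. All of these are dead ends.

By Lemma 3.7(a), any vertex of a splitting part starts paths to two different parts, and these paths diverge at a fork inside the splitting part. So each splitting part contains a fork. Moreover, no dead end lies in a splitting part, or in a part that points to one in $\mathcal N$.

We claim that a splitting part $\nu_i$ that meets $Z$ contains $Z$. Otherwise some edge $s\leftrightarrow c_e$ joins $\nu_i$ to another part $\nu_h$. By (C1) and (C3), we have $h\to i$. Lemma 3.7(b) then puts a dead end in $\nu_h\cup\nu_i$, which is impossible.

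Let $\mu$ be the number of splitting vertices of $\mathcal N$. There are only $\mu-1$ forks outside $Z$. Hence some splitting part $\nu_i$ contains $Z$, and each of the other $\mu-1$ splitting parts contains exactly one fork.

If a part contains just one fork $v$, then the paths from $v$ given by Lemma 3.7(a) can diverge only at $v$. The out-degree of that part in $\mathcal N$ is therefore at most the out-degree of $v$ in $G$. Summing out-degrees over the splitting vertices of $\mathcal N$ shows that $i$ has out-degree at least $\Delta$.

Thus $i$ has two out-neighbors $j,k$ whose parts contain none of $t_1,\dots,t_{\Delta-2}$. Apply Lemma 3.7(c) to the cycle $s\leftrightarrow c_e$. It gives a common out-neighbor of $s$ and $c_e$ in $\nu_i\cup\nu_j$. This vertex is a dead end, so it lies in $\nu_j$, and hence in $e$. The same holds for $k$. Therefore $X\cap\nu_j$ and $X\cap\nu_k$ form a splitting. ∎

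**Proposition 4.8.** If $\mathcal N$ is an in-forest but not a caterpillar forest, then $\mathrm{Nerve}(\mathcal N)$ is NP-hard, even for acyclic inputs.

*Proof.* There are five distinct vertices with $a'\to a\to r\leftarrow b\leftarrow b'$ in $\mathcal N$.

*Construction.* Given $(X,\mathcal E)$, add the following to a copy of $\mathcal N$.

- For each $x\in X$, add vertices $x^a,x^b,k_x$ and the edges
$$a\to x^a,\quad b\to x^b,\quad x^a\to x^b,\quad x^a\to k_x,\quad x^b\to k_x,\quad k_x\to r.$$
- For each $e\in\mathcal E$ and $i\in\{a,b\}$, add a vertex $c^i_e$. It receives edges from $i'$ and from all $x^i$ with $x\in e$.
- For each such $e,i$ and each $x\in e$, add a vertex $k^i_{e,x}$ with an edge to $r$. It receives edges from $c_e^i$ and from all $y^i$ with $y\in e\setminus\{x\}$.

The resulting graph $G$ is acyclic. The edges of the copy are plain. So are the edges $i\to x^i$, the edges $i'\to c^i_e$, and all edges into the $k$-vertices. Thus every non-source has a plain incoming edge, and the only dominated vertices of $G$ are the proper sources of the copy.

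*From a splitting to a cover.* Let $X=X_a\sqcup X_b$ be a splitting. Map the copy identically. For $i\in\{a,b\}$, add to $\nu_i$ all the $c^i_e$ and all the $x^i$ with $x\in X_i$. Put the other new vertices in $\nu_r$.

Condition (C1) holds; in particular, one end of each edge $x^a\to x^b$ lies in $\nu_r$. Condition (C3) is vacuous. Lemma 3.8 gives (C2) for all edges except $a\to r$ and $b\to r$.

To remove $\nu_i$ from $G|_{\nu_i\cup\nu_r}$, first delete the source $i$. Next delete each $x^i\in\nu_i$, which is dominated by $k_x$. Finally delete each $c^i_e$, which is dominated by $k^i_{e,x}$ for any $x\in e\cap X_i$.

*From a cover to a splitting.* Let $\pi$ be any $\mathcal N$-cover. We first show that its restriction to the copy is surjective.

The part of an isolated vertex of $\mathcal N$ is a union of components of $G$, so it meets the copy. Any other vertex $j$ of $\mathcal N$ lies on the path from some proper source $h$ to a sink. By Lemma 3.7(d), $\nu_h$ contains a source of the copy. Follow the copy from that source to its sink, which is a sink of $G$ and so lies in a sink part. By (C1), the image is a walk in the underlying forest from $h$ to the sink of its component. This walk passes through $j$.

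The restriction is therefore a bijection. It preserves adjacency and sinks, so it is an automorphism of $\mathcal N$. After relabeling the parts, we may assume that it is the identity.

Let $i\in\{a,b\}$. Each $c^i_e$ is adjacent to $i'$, so it lies in $A_i$. By Lemma 3.9, $A_i$ is removable in $G$. When $c^i_e$ is deleted, its dominator is some $k^i_{e,x}$ with $x\in e$. Since $x^i\to c^i_e$ and $x^i\not\to k^i_{e,x}$, the vertex $x^i$ must have been deleted earlier.

Hence $X_i=\{x\mid x^i\in A_i\}$ meets every $e\in\mathcal E$. No edge joins $A_a$ to $A_b$, so the edges $x^a\to x^b$ force $X_a\cap X_b=\emptyset$. ∎

This completes the proof of Theorem 4.2.

## 5 Some extensions and applications

### 5.1 Graphs with no nontrivial cover

The partition with one part is always a cover. For an oriented graph, so is the partition into singletons. Following [3], call any other cover *nontrivial*. One might hope that covers become easy to find when any nerve is acceptable. The next theorem shows that they do not.

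**Theorem 5.1.** It is NP-hard to distinguish graphs that have nerve $C_3$ from graphs whose only cover has one part. Deciding whether a graph has a nontrivial cover is NP-complete.

*Proof.* The second problem is in NP by Lemma 3.4(b). We reduce from 3-colorability of a connected undirected graph $\Gamma$ with at least one edge. For $\mathcal N=C_3$ we have $g=3$, and the graph $H$ of Section 4.3 is a triangle.

Fix a vertex $u_0$ of $\Gamma$. Form $G$ from $D(\Gamma)$ by adding the vertices $S=\{p,p',q,r\}$ and the edges
$$p\leftrightarrow p',\quad p\to q,\quad p'\to q,\quad q\to r,\quad r\to p,\quad r\to p',\quad p'\to u_0 .$$
All edges are plain except those within $\{p,p',r\}$. The only common out-neighbor of $p$ and $p'$ is $q$, and $r\not\to q$. It follows that $G$ has no dominated vertex.

Suppose that $\Gamma$ has a proper coloring by $\mathbb Z_3$, with $u_0$ colored $0$. Extend it by Lemma 4.5(a), and put $p,p'\in\nu_0$, $q\in\nu_1$ and $r\in\nu_2$. Every edge is internal or forward. In $G|_{\nu_0\cup\nu_1}$, the vertex $p$ is dominated by $q$. Lemma 3.8 handles the rest of $\nu_0$, as well as $\nu_1$ and $\nu_2$. So $G$ has a nontrivial cover with nerve $C_3$.

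Conversely, take a cover of $G$ whose nerve $\mathcal N$ has at least two vertices. We show in three steps that $\Gamma$ is 3-colorable.

*Step 1: $p$ and $p'$ lie in the same part.* Otherwise rename them $u\in\nu_i$ and $u'\in\nu_j$, where $i\to j$. When $u$ is deleted from $G|_{\nu_i\cup\nu_j}$, its dominator must be $q$, and $r$ must be absent. Thus $q\in\nu_i\cup\nu_j$ and $r\notin\nu_j$.

The plain edge $u'\to q$ is not backward, so $q\in\nu_j$. The plain edge $q\to r$ then puts $r$ in a part $\nu_k$ with $j\to k$, and $k\neq i$ since $\mathcal N$ is oriented. Now $r\to u'$ is backward, so its ends have a common out-neighbor in $\nu_j\cup\nu_k$. But their only common out-neighbor is $u\in\nu_i$, a contradiction.

*Step 2: if $\nu_i$ meets $S$ and $i\to j$, then $\nu_j$ meets $S$.* Suppose that $\nu_j\cap S=\emptyset$. If $p,p'\in\nu_i$, then the first of them to be deleted is dominated by $q$, at a time when $r$ is absent. So $q\in\nu_i$ is deleted later, while its only out-neighbor $r$ is absent. This is impossible.

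Hence $p,p'\notin\nu_i\cup\nu_j$. Lemma 3.7(a) gives $r\notin\nu_i$, and then $q\notin\nu_i$. This contradicts $\nu_i\cap S\ne\emptyset$.

*Step 3: the nerve is $C_3$.* Every vertex is reachable from $S$ along plain edges. By Step 2 every part meets $S$, so by Step 1 there are at most three parts.

By Lemma 3.7(d), $\mathcal N$ has no proper source. It is connected because $G$ is, so it has no source at all. The only such oriented graph on at most three vertices is $C_3$. Lemma 4.5(b) now gives a 3-coloring of $\Gamma$. ∎

In particular, unless $\mathrm{NP}=\mathrm{coNP}$, the graphs without a nontrivial cover cannot be characterized by obstructions that are checkable in polynomial time.

### 5.2 Finding cycle nerves with cohomology

Cycle nerves are of special interest because of their connection with sequential attractors [10]. Although they are hard to recognize in general, the topology of the network can make the search efficient.

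Let $b_1(G)$ be the first rational Betti number of the clique complex of the underlying undirected graph of $G$. This number can be small even when $G$ has many edges.

**Theorem 5.2.** Let $G$ have $m$ vertices, and let $n\ge4$. In time $(2m+1)^{b_1(G)}\,m^{O(1)}$ one can find a $C_n$-cover of $G$ or determine that none exists. The implied constant does not depend on $n$.

We list the possible cohomology classes and then search within each class. This strategy is modeled on Schrijver's algorithm for disjoint paths in planar directed graphs [11]. We may assume that $n\le m$.

Consider a map $\pi:V_G\to\mathbb Z_n$. Call a nonempty set $R\subseteq\nu_i$ *stuck* if there is no $v\in R$ for which $\operatorname{In}[v]\cap(R\cup\nu_{i+1})$ has a common out-neighbor anywhere in $G$.

A stuck set can be found in polynomial time whenever one exists. For each $i$, start with $R=\nu_i$ and repeatedly discard a vertex that violates the condition. No member of a stuck subset is ever discarded.

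**Lemma 5.3.** Let $n\ge4$, and let $\pi$ satisfy (C1) for $C_n$. Then $\pi$ is a $C_n$-cover if and only if it has no stuck set.

*Proof.* A cover has no stuck set, by $(*)$ applied to $R\cup\nu_{i+1}$.

Conversely, assume that there is no stuck set. We verify $(*)$ for $\nu_i$ in $G|_{\nu_i\cup\nu_{i+1}}$. Let $\sigma\subseteq\nu_i\cup\nu_{i+1}$ meet $\nu_i$. Since $\sigma\cap\nu_i$ is not stuck, it contains a vertex $v$ such that $B=\operatorname{In}[v]\cap\sigma$ has a common out-neighbor in $G$. Let $T$ be the set of all common out-neighbors of $B$. We must show that $T$ meets $\nu_i\cup\nu_{i+1}$.

Otherwise (C1) gives $T\subseteq\nu_{i-1}$. Since $n\ge4$, no edge joins $\nu_{i-1}$ and $\nu_{i+1}$, so $B\subseteq\nu_i$. In $G|_{T\cup\nu_i}$, delete dominated vertices of $T$ for as long as possible, leaving $T'\subseteq T$. By Lemma 3.2 applied to $B$, the set $T'$ is nonempty.

Since $T'$ is not stuck, there is $k\in T'$ such that $B'=\operatorname{In}[k]\cap(T'\cup\nu_i)$ has a common out-neighbor in $G$. That vertex lies in $T$, because $B\subseteq B'$. By Lemma 3.2 applied to $B'$, the vertex $k$ is dominated in $G|_{T'\cup\nu_i}$. This contradicts the choice of $T'$.

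Thus (C2) holds. It implies that the part after a nonempty part is nonempty, so $\pi$ is surjective. ∎

Let $c$ be an antisymmetric function on ordered pairs of adjacent vertices, with values in $n\mathbb Z$. For $h:V_G\to\mathbb Z$, put
$$w_h(u,v)=c(u,v)+h(v)-h(u).$$
Call $h$ a *solution for $c$* if $0\le h\le 2m$, $|w_h|\le1$, and $h \bmod n$ is a $C_n$-cover.

**Lemma 5.4.** For $n\ge 4$ and given $c$, one can find a solution, or determine that none exists, in polynomial time.

*Proof.* Start with $h=0$, and repeat the following.

1. If $w_h(u,v)\le-2$ for some adjacent $u,v$, increase $h(v)$ by one.
2. Otherwise $|w_h|\le1$, so $h\bmod n$ satisfies (C1). If it has a stuck set $R$, increase $h$ by one on $R$. If it has none, output $h$.

Report failure as soon as some value exceeds $2m$. There are $O(m^2)$ rounds, and any output is a solution by Lemma 5.3. It remains to show that if $h^*$ is a solution, then both rules preserve $h\le h^*$.

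In rule 1, the equality $h(v)=h^*(v)$ would give $w_{h^*}(u,v)\le w_h(u,v)\le-2$, which is impossible.

In rule 2, let $R\subseteq\nu_i$, and suppose that $R^*=\{v\in R\mid h(v)=h^*(v)\}$ is nonempty. Write $\nu_j^*$ for the parts of $h^*\bmod n$, so that $R^*\subseteq\nu^*_i$. Let $v\in R^*$, and let $u\in R\cup\nu_{i+1}$ be an in-neighbor of $v$. Then $w_h(v,u)$ is $0$ if $u\in R$, and $1$ otherwise. Moreover,
$$1\ \ge\ w_{h^*}(v,u)=w_h(v,u)+\big(h^*(u)-h(u)\big).$$
Both terms on the right are nonnegative. If their sum is $1$, then $u\in\nu^*_{i+1}$. If it is $0$, then $u\in R^*$. Hence
$$\operatorname{In}[v]\cap(R\cup\nu_{i+1})\subseteq\operatorname{In}[v]\cap(R^*\cup\nu^*_{i+1}).$$
The smaller set has no common out-neighbor, so neither does the larger. Thus $R^*$ is stuck for $h^*\bmod n$, contrary to Lemma 5.3. ∎

*Proof of Theorem 5.2.* Fix a spanning forest $F$ of the underlying undirected graph, with one tree in each component.

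Suppose that $\pi$ is a $C_n$-cover. For adjacent $u,v$, let $w(u,v)\in\{-1,0,1\}$ be congruent to $\pi(v)-\pi(u)$ modulo $n$. The sum of $w$ around a triangle is a multiple of $n$ of absolute value at most $3$, so it is zero. Thus $w$ is a cocycle on the clique complex.

Choose an integer lift $h$ of $\pi$ with $h(v)-h(u)=w(u,v)$ on $F$, whose minimum on each component lies in $[0,n)$. Then $0\le h\le2m$. Put
$$c(u,v)=w(u,v)-h(v)+h(u).$$
This cocycle vanishes on $F$ and takes values in $n\mathbb Z$, and $h$ is a solution for it. Its value on an edge outside $F$ is the sum of $w$ around the corresponding fundamental cycle. Hence $|c|\le m$.

Each rational cohomology class has exactly one representative vanishing on $F$, so these representatives form a vector space of dimension $b_1(G)$. Gaussian elimination finds $b_1(G)$ edges whose values serve as coordinates on this space. Try all integer coordinates in $[-m,m]$, and apply Lemma 5.4 to each resulting cocycle that takes values in $n\mathbb Z$. If a cover exists, one of these trials finds a cover. ∎

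## 6 Conclusion

We have determined the complexity of recognizing each fixed nerve of a rigid directional cover. Caterpillar forests can be recognized in polynomial time, and every other nerve gives an NP-complete problem. Allowing an arbitrary nontrivial cover does not remove the difficulty.

The results also give practical ways to apply the nerve theorems of [3] to a network that was not built with a cover in mind. The smallest set $\tau$ in a directional decomposition can always be computed efficiently, as can a canonical longest chain. Cycle nerves of length at least four can be found efficiently when the clique complex has bounded first Betti number.

Two questions remain. Proposition 4.7 uses the splitting condition (C3), and we do not know whether the same classification holds for the weak covers considered in [3], which omit it. We also do not know whether Theorem 5.2 extends to cycles of length three.
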